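# THE MINIMAX RISK OF CONDITIONAL HAZARD ESTIMATION FROM HETEROGENEOUS FUNCTIONAL DATA, AND THE EFFICIENCY OF THE k NEAREST NEIGHBORS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We estimate a Hölder conditional hazard function, in mean square over a population $\mu$ of curves, from a sample in which a proportion $\varepsilon$ of the curves comes from elsewhere. All responses follow the true model. On any separable semi-metric space where the small ball radii of $\mu$ decay at a logarithmic pace, the $k$ nearest neighbors ($k$-NN) estimator attains the minimax rate for every $\varepsilon\in(0,1)$. For Gaussian curves in a Hilbert space with polynomially decaying eigenvalues, this rate is strictly slower than for a homogeneous sample. For these curves we also find the exact minimax constant, in a model where the foreign curves may depend on the others and a negligible share of the curves may be discarded. The asymptotic efficiency of $k$-NN is then $\varepsilon/(4(1-\varepsilon))$ for $\varepsilon\le1/2$ and $\varepsilon^2$ for $\varepsilon\ge1/2$. The optimum is attained by an estimator that uses $\mu$ to trim the sample.

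**Key-Words:**

- *functional data; conditional hazard function; k-NN estimator; heterogeneous data; covariate shift; exact minimax constant.*

**AMS Subject Classification:**

- 62G05, 62G20, 62G35, 62C20.

## 1. INTRODUCTION

Kernel estimation of the hazard function given a curve was introduced by Ferraty *et al.* ([11]). Attouch and Belabed ([2]) replaced the bandwidth by the distance to the $k$-th nearest curve. Their bias bound is $\varphi_x^{-1}(k/n)^\alpha$, where $\varphi_x$ is the small ball probability and $\alpha$ the Hölder exponent. Related upper bounds are in Burba *et al.* ([6]), Biau *et al.* ([4]) and Chen ([8]). The practical argument of [2] is that $k$-NN withstands heterogeneous data. It rests on an experiment run twice, with and without 27 atypical curves among 205. The experiment raises three questions. What do such curves cost? Can any method handle them better than $k$-NN? Should they be removed, and how?

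Existing lower bounds do not answer these questions. Mas ([14]) and Chagny and Roche ([7]) work with a homogeneous sample, at a fixed curve or under uniform small ball conditions. Meister ([15]) bounds the integrated risk along a sequence of discrete designs depending on $n$, and asks whether sharp asymptotics are possible in functional regression. In the minimax theory of covariate shift ([12], [18], [21]), rates are described by comparing the training law with the test law. The situation considered here is a favorable one in those terms, because the density of the test law with respect to the training law is at most $1/(1-\varepsilon)$.

We prove a lower bound valid for every law $\mu$. Under a mild condition it shows that the bias bound of [2] gives the minimax rate as soon as $\varepsilon>0$. For Gaussian curves with polynomial spectrum we go on to the exact constant. As an example, take Brownian curves in $L^2[0,1]$ and hazards that are $L$-Lipschitz in the curve, estimated for times in $[0,\tau]$. A homogeneous sample allows a risk $(\log n)^{-2+o(1)}$. Any fixed proportion of foreign curves raises the minimax risk to the order $1/\log n$, although their responses are correct and $\mu$ is known. For the screened designs of Section 2 and $0<\varepsilon\le1/2$, the minimax risk is equivalent to

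$$\frac{\varepsilon}{1-\varepsilon}\cdot\frac{4\pi\,\tau L^2}{\Gamma(1/4)^4\,\log n}.\tag{1.1}$$

We know of no earlier exact minimax constant for this problem.

Several ideas come from elsewhere. Hiding one sample inside another is the device by which Ben-David and Urner ([3]) showed that covariate shift can be hard in classification despite a bounded density ratio. Adding correctly labeled points is the monotone adversary of Larsen *et al.* ([13]), and Moitra *et al.* ([17]) showed that monotone changes can move statistical thresholds. The approximation of Lipschitz functions through the Gaussian Poincaré inequality is known ([1], [20]). We also use the Gaussian coupling of entropic transport ([16]) and the soft covering argument of information theory ([9]).

Section 2 defines the models and estimators. Section 3 states the results, and Section 4 gives applications, including a comparison with the kernel method. Section 5 collects the tools. The lemmas of Section 3 are proved in the Appendix.

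## 2. MODELS AND ESTIMATORS

Let $(\mathcal E,d)$ be a separable semi-metric space, with closed balls $B(x,r)$, and let $\mu$ be a Borel probability on it. Fix $\tau,M,L,L'>0$ and $\alpha,\beta\in(0,1]$. The class $\mathcal H$ consists of all $h:\mathcal E\times[0,\infty)\to[0,M]$ such that

$$|h^x(y)-h^{x'}(y')|\le L\,d(x,x')^\alpha+L'|y-y'|^\beta .$$

Put $S^x(y)=\exp(-\int_0^yh^x)$ and $f^x=h^xS^x$. We observe $(X_i,Y_i)_{i\le n}$. Given the curves, the $Y_i\in[0,\infty]$ are independent with hazards $h^{X_i}$. The risk of an estimator $\widehat h$ is

$$\mathbb E\int_{\mathcal E}\int_0^\tau\big(\widehat h^x(y)-h^x(y)\big)^2\,dy\,d\mu(x).$$

A sequence is called *negligible* if it is $o((\log n)^{-s})$ for every $s$. Set $\ell_n=\log\log n$ and $\delta_n=\exp(-\ell_n^2)$, which is negligible. A *design* is a law for $(X_1,\dots,X_n)$. We consider two classes.

- **Mixture designs.** The $X_i$ are i.i.d. with law $(1-\varepsilon)\mu+\varepsilon Q$, where $Q$ is arbitrary and unknown.
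- **Screened designs.** Let $m=\lfloor(1-\varepsilon)n\rfloor$. There are i.i.d. *reference curves* $X_1^\circ,\dots,X_m^\circ$ with law $\mu$, and a random set $O$ of discarded indices with $\mathbb E|O|\le\delta_nn$. The curves $X_i^\circ$, $i\notin O$, occur in the sample at distinct unknown positions. The other curves, called *foreign*, are arbitrary and may depend on the reference curves.

For large $n$ every mixture design is screened, since $\mathbb E(m-\mathrm{Bin}(n,1-\varepsilon))_+\le\sqrt n$. Let $\mathcal R_n^{\rm mix}(\widehat h;\varepsilon)$ and $\mathcal R_n(\widehat h;\varepsilon)$ be the suprema of the risk over $\mathcal H$ and over the respective class. The minimax risks $\mathcal R^{\rm mix}_n(\varepsilon)$ and $\mathcal R_n(\varepsilon)$ are their infima over all estimators, which may use $\mu$ and $\varepsilon$.

Let $R$ be a distribution function with a bounded density $R'$ supported in $[-1,0]$; this avoids a boundary effect at time $0$. For a probability vector $p=(p_i)$ and $g_n\in(0,1]$, put

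$$\widehat h_p(y)=\min\left\{M,\ \frac{\sum_ip_i\,g_n^{-1}R'\big((y-Y_i)/g_n\big)}{1-\sum_ip_i\,R\big((y-Y_i)/g_n\big)}\right\},\tag{2.1}$$

with $0/0=0$. When there is no observation to average, the estimate is $0$.

**The $k$-NN estimator.** Let $H_n(x)$ be the distance from $x$ to its $k$-th nearest curve, ties being broken by index. Let $K$ be a kernel lying between two positive constants on $[0,1]$. The estimator $\widehat h_{k\text{-NN}}$ is (2.1) with weights proportional to $K(d(x,X_i)/H_n(x))$ on the $k$ nearest curves. This is the estimator of [2] with a type I kernel, truncated at $M$.

**The trimmed estimator.** Take a radius $r$ and a finite family $\mathcal A_n$ of disjoint cells of positive measure. For $A\in\mathcal A_n$ write $\mu_A=\mu(\cdot\mid A)$, $I_A=\{i:X_i\in A\}$ and $n_A=|I_A|$. For a collection $T$ of curves, let $U_T$ be the union of the balls of radius $r$ around them. Choose $D_A\subset I_A$ to maximize

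$$|D|-\ell_n\,n_A\,\mu_A(U_D),\qquad D\subset I_A,\tag{2.2}$$

with a fixed rule for ties. Thus a group of curves is removed when it is numerous but close to only a small part of the population. For $x\in A$, the estimator $\widehat h_{\rm trim}$ is (2.1) with $g_n=\delta_n$ and uniform weights on $J_A=I_A\setminus D_A$. It is $0$ outside the cells.

Below, $c$ and $C$ are positive constants that do not depend on $n$, on $h$ or on the design.

## 3. ASYMPTOTIC PROPERTIES

### 3.1. The minimax rate

Let $\varphi_x(r)=\mu(B(x,r))$ and $\varphi_x^{-1}(t)=\inf\{r\ge0:\varphi_x(r)\ge t\}$. Define

$$\Lambda(t)=\int\min\{\varphi_x^{-1}(t),1\}^{2\alpha}\,d\mu(x).$$

**(H1)** There is $c_0>0$ such that $\Lambda(t^2)\ge c_0\Lambda(t)>0$ for all small $t$.

**(H2)** $k=n^{o(1)}$, and both $g_n$ and $1/(kg_n)$ are negligible.

Hypothesis (H1) holds whenever $\Lambda(t)$ is of the order of a power of $\log(1/t)$; see Section 4.1. Hypothesis (H2) holds for $g_n=\delta_n$ and $k=\lceil\delta_n^{-2}\rceil$, a choice that depends on $n$ only.

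**Theorem 3.1.** *Under (H1) and (H2), for every fixed $\varepsilon\in(0,1)$,*

$$\mathcal R^{\rm mix}_n(\varepsilon)\asymp\mathcal R_n^{\rm mix}(\widehat h_{k\text{-NN}};\varepsilon)\asymp\Lambda(1/n).$$

**Proof:** Since $\Lambda$ is nondecreasing, (H1) gives $\Lambda(n^{-4})\asymp\Lambda(n^{-1})\asymp\Lambda(n^{-1/2})$. Iterating (H1) shows that $\Lambda(1/n)$ is at least a negative power of $\log n$. The theorem then follows from the next two lemmas. □

**Lemma 3.1.** *For every $\mathcal E$, $\mu$, $n\geq1$ and $\varepsilon\in(0,1)$,*

$$\mathcal R_n^{\rm mix}(\varepsilon)\ge c\,\varepsilon^2\Lambda\big(1/(32n^3)\big),$$

*where $c$ depends only on $\tau,M,L,L'$.*

**Lemma 3.2.** *Under (H2), for fixed $\varepsilon<1$, $\mathcal R_n^{\rm mix}(\widehat h_{k\text{-NN}};\varepsilon)$ is at most $C\Lambda(n^{-1/2})$ plus a negligible term.*

### 3.2. The exact minimax risk

**(H3)** $\mathcal E$ is a Hilbert space with orthonormal basis $(e_j)$, and $\mu$ is the law of $\sum_j\sqrt{\lambda_j}\,\xi_je_j$. The $\xi_j$ are independent standard normal variables, and $(\lambda_j)$ is nonincreasing with $\lambda_j\asymp j^{-b}$, $b>1$.

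For $\theta>0$ define $\rho_j=\rho_j(\theta)\in(0,1)$ by $\rho_j/(1-\rho_j^2)=\theta\lambda_j$, and set

$$v_j=\frac{\rho_j}{1+\rho_j},\qquad V(\theta)=\sum_jv_j,\qquad I(\theta)=-\frac12\sum_j\log(1-\rho_j^2)=\frac12\sum_j\log(1+\rho_j\theta\lambda_j).$$

The function $I$ increases continuously from $0$ to $\infty$. Define $\theta_n$ and $w_n$ by

$$I(\theta_n)=\log n,\qquad w_n^2=\frac{2V(\theta_n)}{\theta_n}=2\sum_j\lambda_j\big(1-\rho_j(\theta_n)\big).$$

Since $\rho_j\asymp\min(1,\theta\lambda_j)$, we have $I(\theta)\asymp V(\theta)\asymp\theta^{1/b}$ for $\theta\ge1$. Hence $w_n^2\asymp(\log n)^{1-b}$. In information theory, $w_n^2$ is the distortion at rate $\log n$ when the output is constrained to have law $\mu$ ([19]).

The cells are chosen as follows. Let $N=\lfloor\log n/\ell_n^2\rfloor$ and $\sigma^2=\lambda_{N+1}$, so that

$$\sigma^2\asymp w_n^2\,\ell_n^{2b}/\log n.\tag{3.1}$$

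Call the projection of $x$ on $e_1,\dots,e_N$ its *head*, and the remainder $x^\perp$ its *tail*. Tile $\mathbb R^N$ by cubes of diameter $\sigma$. The number $N^*$ of cubes meeting $[-\log n,\log n]^N$ is $\exp(O(N\ell_n))=n^{o(1)}$. Each such cube defines the cell of curves whose head it contains. Let $\mathcal A_n$ consist of those cells with $\mu(A)\ge\delta_n/N^*$. Each has measure $n^{-o(1)}$, and their union has a complement of negligible measure.

Finally, put

$$\gamma(\varepsilon)=\frac{\varepsilon}{4(1-\varepsilon)}\quad(\varepsilon\le1/2),\qquad\gamma(\varepsilon)=\varepsilon^2\quad(\varepsilon\ge1/2).$$

**Theorem 3.2.** *Assume (H2) and (H3). For every fixed $\varepsilon\in(0,1)$,*

$$\mathcal R_n(\varepsilon)\sim\gamma(\varepsilon)\,\tau L^2w_n^{2\alpha}\qquad\text{and}\qquad\mathcal R_n(\widehat h_{k\text{-NN}};\varepsilon)\sim\tau L^2w_n^{2\alpha}.$$

*The minimax risk is attained asymptotically by $\widehat h_{\rm trim}$ when $r/w_n\downarrow1$ slowly enough. If $\varepsilon_n\to1$ and $1-\varepsilon_n\ge1/\log n$, then $\mathcal R_n(\widehat h_{k\text{-NN}};\varepsilon_n)\sim\mathcal R_n(\varepsilon_n)$.*

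**Proof:** The statements for fixed $\varepsilon$ follow from Lemmas 3.3–3.6, with a diagonal choice of $\eta\downarrow0$ in Lemma 3.4. The last statement follows from Lemmas 3.3 and 3.5, because $\mathcal R_n(\varepsilon)$ is nondecreasing in $\varepsilon$ and $\gamma(\varepsilon)\to1$ as $\varepsilon\to1$. □

These four lemmas assume (H2) and (H3). Except in Lemma 3.5, $\varepsilon\in(0,1)$ is fixed.

**Lemma 3.3.** $\mathcal R_n(\varepsilon)\ge(\gamma(\varepsilon)-o(1))\,\tau L^2w_n^{2\alpha}$.

**Lemma 3.4.** *If $r=(1+2\eta)w_n$ with fixed $\eta\in(0,1/2)$, then $\mathcal R_n(\widehat h_{\rm trim};\varepsilon)\le(\gamma(\varepsilon)+o(1))\,\tau L^2r^{2\alpha}$.*

**Lemma 3.5.** *Uniformly in $\varepsilon\le1-1/\log n$, $\ \mathcal R_n(\widehat h_{k\text{-NN}};\varepsilon)\le(1+o(1))\,\tau L^2w_n^{2\alpha}$.*

**Lemma 3.6.** $\mathcal R_n(\widehat h_{k\text{-NN}};\varepsilon)\ge(1-o(1))\,\tau L^2w_n^{2\alpha}$.

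For mixture designs the upper bounds of Theorem 3.2 remain valid, but we do not determine the exact constants. Heterogeneity already changes the rate in that smaller model.

**Theorem 3.3.** *Under (H3), for every fixed $\varepsilon\in(0,1)$,*

$$\mathcal R_n^{\rm mix}(\varepsilon)\asymp(\log n)^{-\alpha(b-1)},\qquad\text{whereas}\qquad\mathcal R^{\rm mix}_n(0)=O\big((\log n)^{-\alpha b}\,\ell_n^{2\alpha b}\big).$$

**Proof:** The first upper bound follows from Lemma 3.5. Anderson's inequality $\varphi_x\le\varphi_0$ and Chernoff's bound give

$$\varphi_x(r)\le e^{\theta r^2/2}\prod_j(1+\theta\lambda_j)^{-1/2}\le e^{\theta r^2/2-I(\theta)}.$$

Take $\theta=\theta_{n^5}$ and $r^2=2\theta^{-1}\log n\asymp(\log n)^{1-b}$. Then $\varphi_x(r)\le n^{-4}$ for all $x$, and Lemma 3.1 gives the lower bound. The second statement follows from (3.1) and the next lemma. □

**Lemma 3.7.** *Under (H3), $\mathcal R_n^{\rm mix}(0)\le C\sigma^{2\alpha}$.*

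## 4. APPLICATIONS

### 4.1. Gaussian curves in any norm

Let $\mu$ be a centered Gaussian law on a separable Banach space, with

$$\psi(r):=-\log\varphi_0(r)\asymp r^{-1/\nu}\qquad(r\to0)\tag{4.1}$$

for some $\nu>0$. Brownian motion in the uniform norm is an example, with $\nu=1/2$. Then $\Lambda(t)\asymp(\log1/t)^{-2\alpha\nu}$. So (H1) holds, and the minimax rate in Theorem 3.1 is $(\log n)^{-2\alpha\nu}$.

The verification is standard (see [5], [10]). The lower bound on $\Lambda$ is Anderson's inequality. Let $\mathcal K$ be the Cameron–Martin unit ball and $\Phi$ the normal distribution function. Borell's inequality gives $\mu(B(0,r)+s\mathcal K)\ge\Phi(s-\sqrt{2\psi(r)})$. The Cameron–Martin formula gives $\varphi_z(r)\ge e^{-s^2/2}\varphi_0(r)$ for $z\in s\mathcal K$. With $s=2\sqrt{2\psi(r)}$ we obtain

$$\mu\{x:\varphi_x(2r)\ge e^{-5\psi(r)}\}\ge1-e^{-\psi(r)}.\tag{4.2}$$

Taking $r=C(\log1/t)^{-\nu}$ with $C$ large gives the upper bound.

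### 4.2. Explicit constants

Suppose that $\lambda_j\sim\lambda j^{-b}$ in (H3). By dominated convergence,

$$I(\theta)=\int_0^1\#\{j:\rho_j>\rho\}\frac{\rho\,d\rho}{1-\rho^2}\sim\kappa_b(\lambda\theta)^{1/b},\qquad\kappa_b=\int_0^1\rho^{1-1/b}(1-\rho^2)^{1/b-1}d\rho .$$

The function $2\sum_j\lambda_j(1-\rho_j(\theta))$ vanishes at infinity and has derivative $-2I'(\theta)/\theta$. It therefore equals $2\int_\theta^\infty I(s)s^{-2}ds-2I(\theta)/\theta$, which is equivalent to $2I(\theta)/((b-1)\theta)$. Hence

$$w_n^2\sim\frac{2\lambda\,\kappa_b^{\,b}}{b-1}\,(\log n)^{1-b}.$$

For Brownian motion in $L^2[0,1]$ we have $b=2$, $\lambda=\pi^{-2}$ and $\kappa_2=(2\pi)^{3/2}/\Gamma(1/4)^2$. Thus $w_n^2\sim16\pi/(\Gamma(1/4)^4\log n)$, which gives (1.1).

### 4.3. Comparison with the kernel method

Since $\widehat h_{k\text{-NN}}$ does not use $\mu$, Theorem 3.1 applies at once to all components of a heterogeneous sample that satisfy (H1). A fixed bandwidth does not have this property.

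Let $\mu_1,\mu_2$ be centered Gaussian laws on the same space, satisfying (4.1) with functions $\psi_1,\psi_2$ and exponents $\nu_1<\nu_2$. Let the curves be i.i.d. with law $(\mu_1+\mu_2+Q)/3$. The kernel estimator is (2.1) with $g_n=\delta_n$ and uniform weights on the curves in $B(x,r_n)$, for a deterministic $r_n$. Maximal risks are taken over $h\in\mathcal H$ and $Q$.

**Proposition 4.1.** *Under (H2), the maximal risk of $k$-NN over the population $\mu_j$ is $O((\log n)^{-2\alpha\nu_j})$ for $j=1,2$. If the maximal risk of the kernel estimator over $\mu_1$ tends to $0$, then its maximal risk over $\mu_2$ is at least $c(\log n)^{-2\alpha\nu_1}$ for large $n$.*

**Proof:** The first claim is Theorem 3.1 with $\varepsilon=2/3$. By Anderson's inequality, the sample balls cover $\mu_1$-measure at most $ne^{-\psi_1(r_n)}$. Consistency for $h\equiv M/2$ therefore forces $r_n\ge2s_n$ for some $s_n\asymp(\log n)^{-\nu_1}$. Note that $\psi_2(s_n)=o(\log n)$.

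Let $Q$ be the empirical law of a sample $Z$ of size $\lceil e^{6\psi_2(s_n)}\rceil$ from $(\mu_1+\mu_2)/2$, and let $X\sim\mu_2$ be independent. By (4.2) and Chebyshev's inequality, with probability tending to one, $B(X,r_n)$ contains $n^{1-o(1)}$ curves, and a proportion $1/3+o(1)$ of them lie in $Z$. Choose $c'$ so that $\psi_2(c's_n)\ge7\psi_2(s_n)$. By Anderson's inequality, $d(X,Z)\ge c's_n$ with probability tending to one.

Use the hazard of Lemma 5.2 with $a(x)=(L/2)\min\{d(x,Z),c's_n\}^\alpha$. On these events it is maximal at $X$, and smaller by at least $cs_n^\alpha$ on $Z$. Lemma 5.1 gives a risk of at least $cs_n^{2\alpha}$ on average over $Z$, hence for some $Z$. □

## 5. GENERAL TECHNICAL TOOLS

**Lemma 5.1.** *Let the weights $p$ depend only on the curves, and put*

$$\bar h_p(y)=\frac{\sum_ip_iS^{X_i}(y)h^{X_i}(y)}{\sum_ip_iS^{X_i}(y)}.$$

*For $y\le\tau$, the conditional mean of $(\widehat h_p(y)-\bar h_p(y))^2$ given the curves is at most $C(g_n^{2\beta}+g_n^{-1}\sum_ip_i^2)$.*

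**Proof:** The numerator and denominator of (2.1) have conditional means $\sum_ip_i\int R'(u)f^{X_i}(y-g_nu)\,du$ and $\sum_ip_i\int R'(u)S^{X_i}(y-g_nu)\,du$. These are within $Cg_n^\beta$ of the numerator and denominator of $\bar h_p$. Both variances are at most $Cg_n^{-1}\sum_ip_i^2$.

The denominator of $\bar h_p$ is at least $e^{-M\tau}$, and $\widehat h_p,\bar h_p\in[0,M]$. Distinguishing whether or not the error in the denominator exceeds $e^{-M\tau}/2$, we see that $|\widehat h_p-\bar h_p|$ is at most $C$ times the sum of the two absolute errors. □

Since $\bar h_p$ is a convex combination of hazards, the $k$-NN weights satisfy

$$|\bar h_p(y)-h^x(y)|\le\min\{LH_n(x)^\alpha,M\}.\tag{5.1}$$

Under (H2) the bound of Lemma 5.1 is negligible for these weights.

Next let $\Psi(y)=\int_0^y\min\{1,(\tau+1-u)_+\}\,du$. For small $|a|$, let $P_a$ be the law with survival function $e^{-My/2}(1-a\Psi(y))$. Its hazard is $h_a=M/2+a\Psi'/(1-a\Psi)$.

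**Lemma 5.2.** *There are $a_0,C_0>0$, depending only on $\tau,M,L'$ and with $C_0a_0\le1/2$, such that the following holds whenever the parameters are bounded in absolute value by some $a_1\le a_0$.*

1. *A mixture of the laws $P_a$ with mean parameter $0$ equals $P_0$.*
2. *For $a\ge a'$ and $y\le\tau$, $\ h_a(y)-h_{a'}(y)\ge(1-C_0a_1)(a-a')$.*
3. *If $a(\cdot)$ is $\alpha$-Hölder with constant at most $L/(1+C_0a_1)$, then $(x,y)\mapsto h_{a(x)}(y)$ belongs to $\mathcal H$.*

**Proof:** The survival function is affine in $a$, and $\partial_ah_a=\Psi'/(1-a\Psi)^2$. Moreover $|h_a-M/2|\le C|a|$ and $|h_a(y)-h_a(y')|\le C|a|\min(1,|y-y'|)$. □

For a Borel set $\mathcal N\subset\mathcal E^2$ and i.i.d. $Z_1,\dots,Z_l\sim\mu$, define the covering deficiency

$$\Delta_l(\mathcal N)=\max_{T\subset\{1,\dots,l\}}\Big[\frac{|T|}l-\mu\{x:(x,Z_i)\in\mathcal N\text{ for some }i\in T\}\Big]\ge0.$$

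**Lemma 5.3.** *Let $\pi$ have both marginals $\mu$ and a density $p$ with respect to $\mu\otimes\mu$. For every $\kappa>0$,*

$$\mathbb E\Delta_l(\mathcal N)\le\pi(\mathcal N^c)+\pi(p>\kappa)+\sqrt{\kappa/l}.$$

**Proof:** Put $\tilde p=p\,1_{\mathcal N}1_{\{p\le\kappa\}}$, $t_i=\int\tilde p(x,Z_i)\,d\mu(x)\le1$ and $F(x)=l^{-1}\sum_i\tilde p(x,Z_i)$. If $U$ is the set covered by $T$, then

$$\frac{|T|}l\le\frac1l\sum_{i\le l}(1-t_i)+\int_UF\,d\mu\le\frac1l\sum_{i\le l}(1-t_i)+\mu(U)+\int(F-1)_+\,d\mu .$$

Now $\mathbb E(1-t_i)\le\pi(\mathcal N^c)+\pi(p>\kappa)$. For almost every $x$, $F(x)$ has mean at most $1$ and variance at most $\kappa/l$. □

Under (H3), let $\pi_\theta$ be the Gaussian coupling of $\mu$ with itself in which the pairs of $j$-th coordinates are independent over $j$, with correlations $\rho_j(\theta)$. The next lemma shows that $w_n$ is a sharp threshold.

**Lemma 5.4.** *Assume (H3), fix $\eta\in(0,1/2)$ and put $\theta'=\theta_n/(1+\eta)$. There is $c>0$ such that, for large $n$:*

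*(a) Some Borel set $G$ satisfies $\mu(G^c)\le n^{-c}$ and*

$$(\mu\otimes\mu)\{(x,z)\in G^2:\|x-z\|\le(1-\eta)w_n\}\le n^{-1-c}.$$

*(b) For $l\ge n^{1-c}$ and every $\mathcal N$, $\ \mathbb E\Delta_l(\mathcal N)\le\pi_{\theta'}(\mathcal N^c)+n^{-c}$.*

*(c) $\pi_{\theta'}\{\|x-z\|>(1+\eta)w_n\}\le n^{-c}$.*

**Proof:** Since $\sum_j\rho_j^2<\infty$, Kakutani's theorem shows that the density of $\pi_\theta$ with respect to $\mu\otimes\mu$ is the product of the bivariate density ratios. This product is

$$p_\theta(x,z)=\exp\Big\{I(\theta)+\frac{q(x)+q(z)}2-\frac\theta2\|x-z\|^2\Big\},\qquad q(x)=\sum_jv_j\frac{\langle x,e_j\rangle^2}{\lambda_j}.\tag{5.2}$$

Under $\pi_\theta$, each of $q(x)$, $q(z)$ and $\theta\|x-z\|^2/2$ has the law of $\sum_jv_j\xi_j^2$, because $\theta\lambda_j(1-\rho_j)=v_j$. As $v_j\le1/2$, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_jv_j\xi_j^2-V(\theta)\Big|>sV(\theta)\Big)\le2e^{-cs^2V(\theta)},\qquad0<s\le1.\tag{5.3}$$

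Both $V(\theta_n)$ and $V(\theta')$ are of order $\log n$.

(a) Take $\theta=\theta_n$ and $G=\{q\ge(1-\eta/2)V(\theta_n)\}$. On the set of pairs in question, (5.2) gives $p_\theta\ge n\,e^{\eta V(\theta_n)/2}$. Since $p_\theta$ integrates to one, this and (5.3) prove (a).

(b) There are at least $c\log n$ indices with $\theta_n\lambda_j\ge2$, and they satisfy $\rho_j\theta_n\lambda_j\ge1$. Each contributes at least a positive constant to $I(\theta_n)-I(\theta')$. Thus $I(\theta')\le(1-4c_1)\log n$ for some $c_1>0$. By (5.2) and (5.3), $\pi_{\theta'}(p_{\theta'}>n^{1-3c_1})$ is polynomially small. Apply Lemma 5.3 with $\kappa=n^{1-3c_1}$ and $l\ge n^{1-c_1}$.

(c) We have $\theta'(1+\eta)^2w_n^2/2=(1+\eta)V(\theta_n)\ge(1+\eta)V(\theta')$. Use (5.3). □

**Lemma 5.5.** *Under (H3), if $u:\mathcal E\to\mathbb R$ is $\alpha$-Hölder with constant $L_u$, then $\mathrm{Var}_{\mu_A}(u)\le9L_u^2\sigma^{2\alpha}$ for every $A\in\mathcal A_n$.*

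**Proof:** The function $\tilde u(x)=\inf_z\{u(z)+L_u\sigma^{\alpha-1}\|x-z\|\}$ is $L_u\sigma^{\alpha-1}$-Lipschitz. It is within $L_u\sigma^\alpha$ of $u$, since $s^\alpha\le\sigma^\alpha+\sigma^{\alpha-1}s$. On $A$, moving the head to the center of its cube changes $\tilde u$ by at most $L_u\sigma^\alpha$.

Under $\mu_A$ the tail keeps its Gaussian law. By the Gaussian Poincaré inequality ([5]), a 1-Lipschitz function of the tail has variance at most $\lambda_{N+1}=\sigma^2$. The standard deviation of $u$ is therefore at most $3L_u\sigma^\alpha$. □

## APPENDIX

### Proofs for Section 3.1

**Proof of Lemma 3.1:** Let $t=1/(32n^3)$ and $s(x)=\min\{\varphi_x^{-1}(t),1\}$. The function $s$ is 1-Lipschitz, and $\mu\{z:d(x,z)<s(x)\}\le t$. Draw an i.i.d. sample $Z=(Z_1,\dots,Z_{4n^2})$ from $\mu$, and an independent uniform sign $\omega$. Let $Q$ be the empirical law of $Z$. With $\kappa=\min(a_0,L/3)$, put

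$$a(x)=\omega\kappa\big[\min\{s(x),d(x,Z)\}^\alpha-(1-\varepsilon)s(x)^\alpha\big].$$

By Lemma 5.2, $h_{a(\cdot)}\in\mathcal H$. It suffices to bound the risk averaged over $(Z,\omega)$.

Generate the sample from independent variables $B_i\sim\mathrm{Bernoulli}(\varepsilon)$, $W_i\sim\mu$, and $j_i$ uniform on $\{1,\dots,4n^2\}$. Set $X_i=Z_{j_i}$ if $B_i=1$, and $X_i=W_i$ otherwise. The event $\Omega_1$ that the $j_i$ are distinct has probability at least $7/8$. Given $\Omega_1$, the $X_i$ are i.i.d. with law $\mu$ and independent of the $B_i$.

Introduce ideal responses $Y_i'$ with laws $P_{a_i}$, where $a_i=\omega\kappa(\varepsilon-B_i)s(X_i)^\alpha$. By Lemma 5.2(1), given $\Omega_1$ the pairs $(X_i,Y_i')$ are i.i.d. with law $\mu\otimes P_0$, whatever $\omega$ is.

Fix $x$ and $y\le\tau$. Let $\Omega_2$ be the event that $d(z,Z)\ge s(z)$ for all $z\in\{x,W_1,\dots,W_n\}$. Then $\mathbb P(\Omega_2^c)\le(n+1)4n^2t\le1/4$. On $\Omega_2$ we have $a(X_i)=a_i$ for all $i$, so we may take $Y_i=Y_i'$ there. We also have $a(x)=\omega\kappa\varepsilon s(x)^\alpha$ on $\Omega_2$.

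The two values $h_{\pm\kappa\varepsilon s(x)^\alpha}(y)$ differ by at least $\kappa\varepsilon s(x)^\alpha$. Given $\Omega_1$, an estimator applied to the ideal data misses the value indexed by $\omega$ by at least half this amount, with probability at least $1/2$. Its true error is therefore at least $\kappa\varepsilon s(x)^\alpha/2$ with probability at least $7/16-1/4=3/16$. Integration over $x$ and $y$ gives the bound $\frac3{64}\tau\kappa^2\varepsilon^2\Lambda(t)$. □

**Proof of Lemma 3.2:** The number of curves in $B(x,\varphi_x^{-1}(n^{-1/2}))$ is binomial with mean at least $(1-\varepsilon)\sqrt n$. By Chebyshev's inequality it is less than $k$ with probability $O(n^{-1/2})$, uniformly in $x$ and $Q$. Apply (5.1) and Lemma 5.1. □

### Proofs for Section 3.2

**Proof of Lemma 3.3:** We construct a prior under which the data are exactly independent of the sign of the signal.

*Step 1: construction.* Fix a small $\eta$, put $r=(1-\eta)w_n$, and take $G$ from Lemma 5.4(a). Let $t=\max(1/2,\varepsilon)$. Let $\mathcal E_0$ be a half-space defined by the first coordinate, or the whole space, with

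$$\mu(\mathcal E_0)=\frac{\varepsilon(1-t)}{t(1-\varepsilon)},\qquad\text{so that}\qquad t^2\mu(\mathcal E_0)=\gamma(\varepsilon).$$

Choose a Lipschitz function $\chi:\mathcal E\to[0,1]$, independent of $n$, that vanishes outside $\mathcal E_0$ and at some point $x_0$, and satisfies $\int\chi^2d\mu\ge(1-\eta)\mu(\mathcal E_0)$.

Let $(B_i,W_i)_{i\le n}$ be i.i.d., with $B_i\sim\mathrm{Bernoulli}(\varepsilon)$. The law of $W_i$ is $\mu$ if $B_i=0$ and $\mu(\cdot\mid\mathcal E_0)$ if $B_i=1$. The marginal law of $W_i$ is then at most $C\mu$, and $\mathbb P(B_i=1\mid W_i)=t$ on $\mathcal E_0$.

Call $i$ *isolated* if $W_i\in G$ and no other $W_j\in G$ lies in $B(W_i,r)$. Set $X_i=W_i$ if $i$ is isolated, and $X_i=x_0$ otherwise. Let $Z=\{W_i:B_i=1,\ W_i\in G\}$, let $\omega$ be an independent uniform sign, and put

$$a(x)=\omega(1-\eta)L\,\chi(x)\big[\min\{r,d(x,Z)\}^\alpha-(1-t)r^\alpha\big].$$

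This function is bounded by $Lr^\alpha$, and its Hölder constant is at most $(1-\eta)L(1+Cr^\alpha)$. Hence $h_{a(\cdot)}\in\mathcal H$ for large $n$.

*Step 2: the data are independent of $\omega$.* Isolation depends on the $W_i$ only. For isolated $i$,

$$a(X_i)=\omega(1-\eta)L\chi(W_i)(t-B_i)r^\alpha,$$

and $a(X_i)=0$ for the other indices. Given all the $W_i$, the $B_i$ are independent, with mean $t$ wherever $\chi(W_i)\ne0$. By Lemma 5.2(1), given $\omega$ and the $W_i$, the responses are i.i.d. with law $P_0$.

*Step 3: the design is admissible.* Let $\mathcal F$ be generated by all the $B_i$ and by those $W_i$ with $B_i=1$. Given $\mathcal F$ and $\omega$, the hazard is deterministic and the remaining $W_i$ are i.i.d. with law $\mu$. Take the first $m$ of them as reference curves, and discard those that are not isolated. If there are fewer than $m$, add independent ones and count them as discarded.

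Lemma 5.4(a) gives $\mathbb E|O|\le Cn^{1-c}+\sqrt n$. By Markov's inequality, $\Omega_0=\{\mathbb E(|O|\mid\mathcal F)\le\delta_nn\}$ has probability $1-o(1)$. On $\Omega_0$ the conditional design is screened. The maximal risk of any estimator is therefore at least its expected loss on $\Omega_0$.

*Step 4: the loss.* If $d(x,Z)\ge r$, then $a(x)=\omega a_*(x)$, where $a_*(x)=(1-\eta)Lt\chi(x)r^\alpha$. Lemma 5.4(a) gives $\mathbb E\mu\{d(\cdot,Z)<r\}=o(1)$. Put

$$\mathcal L_\pm(x,y)=\min\big\{(\widehat h^x(y)-h_{\pm a_*(x)}(y))^2,\ 4L^2r^{2\alpha}\big\}.$$

Because of the truncation, the exceptional events contribute $o(r^{2\alpha})$. So the maximal risk is at least $\mathbb E\iint\mathcal L_\omega\,dy\,d\mu-o(r^{2\alpha})$. By Step 2 we may replace $\mathcal L_\omega$ by $(\mathcal L_++\mathcal L_-)/2$, which is at least $(1-o(1))a_*(x)^2$ by Lemma 5.2(2). Thus

$$\mathcal R_n(\varepsilon)\ge(1-o(1))(1-\eta)^3\gamma(\varepsilon)\,\tau L^2r^{2\alpha}.$$

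Let $\eta\downarrow0$. □

**Proof of Lemma 3.4:** Let $m_A$ be the number of reference curves in $A$, including the discarded ones. Call $A$ *good* if:

- (i) $|m_A-m\mu(A)|\le m\mu(A)/\ell_n$;
- (ii) at most $m\mu(A)/\ell_n$ of these curves are discarded;
- (iii) every collection $T$ of these curves satisfies $|T|/m_A\le\mu_A(U_T)+1/\ell_n$.

*Step 1: the other cells have negligible expected total measure.* Condition (i) fails with probability at most $\ell_n^2/(m\mu(A))=n^{-1+o(1)}$. The cells violating (ii) have total measure at most $\ell_n|O|/m$.

For (iii), condition on the heads of the reference curves and assume (i). The tails of the $m_A=n^{1-o(1)}$ curves in $A$ are still i.i.d. Giving them new independent heads produces i.i.d. curves $Z_i\sim\mu$. Two curves in $A$ whose tails are within $r-\sigma$ are themselves within $r$. Hence

$$\mu_A(U_T)\ge\mu\Big(\bigcup_{i\in T}B(Z_i,r-\sigma)\Big).$$

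Since $r-\sigma\ge(1+\eta)w_n$ for large $n$, Lemma 5.4(b,c) and Markov's inequality show that (iii) fails with probability at most $2\ell_nn^{-c}$.

The estimator is bounded by $M$, so only good cells need to be considered.

*Step 2: the effect of trimming.* Comparing $D_A$ with $\emptyset$ in (2.2) gives $\mu_A(U_{D_A})\le1/\ell_n$. By (iii), $D_A$ contains at most $2m_A/\ell_n$ reference curves. With (i) and (ii), this shows that

$$J_A\text{ contains at least }(1-4/\ell_n)\,m\mu(A)\text{ reference curves.}\tag{A.1}$$

In particular, the bound of Lemma 5.1 is negligible on good cells.

Comparing $D_A$ with $D_A\cup T$ gives $|T|\le\ell_nn_A\mu_A(U_T)$ for every $T\subset J_A$. Let $u$ be $\alpha$-Hölder with constant $L_u$, and write $u_A=\int u\,d\mu_A$. For

$$T=\{i\in J_A:|u(X_i)-u_A|>L_ur^\alpha+s\}$$

we have $U_T\subset\{|u-u_A|>s\}$. Integrating against $2s\,ds$ and using Lemma 5.5, we get

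$$\frac1{|J_A|}\sum_{i\in J_A}\big(|u(X_i)-u_A|-L_ur^\alpha\big)_+^2\le9L_u^2\zeta_A^2,\qquad\zeta_A^2=\frac{\ell_nn_A\sigma^{2\alpha}}{|J_A|}.\tag{A.2}$$

By (A.1) and (3.1), $\sum_{A\text{ good}}\mu(A)\zeta_A^2\le C\ell_n\sigma^{2\alpha}=o(r^{2\alpha})$.

*Step 3: the bias.* Fix $y\le\tau$. Write $h_i=h^{X_i}(y)$, $S_i=S^{X_i}(y)$ and $h_A=\int h^x(y)\,d\mu_A(x)$. With empirical means and covariances taken over $J_A$,

$$\bar h_p(y)-h_A=\operatorname{mean}(h_i-h_A)+\frac{\operatorname{cov}(S_i,h_i)}{\operatorname{mean}(S_i)}.$$

The function $x\mapsto S^x(y)$ is $\alpha$-Hölder with constant $L\tau$. By (A.2) and boundedness, both empirical standard deviations are at most $C\min(1,r^\alpha+\zeta_A)$. The last term is therefore at most $C(r^{2\alpha}+\zeta_A)$ in absolute value.

Let $t_A$ be the proportion of foreign curves in $J_A$. By (A.2) they contribute at most $t_ALr^\alpha+3L\zeta_A$ to the first term. By (A.1) and the Cauchy–Schwarz inequality, the reference curves contribute at most $s_A$, where

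$$s_A^2=\frac2{m\mu(A)}\sum_{i:\,X_i^\circ\in A}\big(h^{X_i^\circ}(y)-h_A\big)^2.$$

Lemma 5.5 gives $\mathbb Es_A^2\le C\sigma^{2\alpha}$. For $x\in A$ we conclude that

$$|\bar h_p(y)-h^x(y)|\le t_ALr^\alpha+C(r^{2\alpha}+\zeta_A)+s_A+|h^x(y)-h_A|.\tag{A.3}$$

Every term on the right except the first has integrated mean square $o(r^{2\alpha})$.

*Step 4: the allocation of the foreign curves.* Let $z_A$ be the number of foreign curves in $A$, divided by $(1-4/\ell_n)m\mu(A)$. By (A.1), $t_A\le z_A/(1+z_A)$. There are $n-m+|O|$ foreign curves, so

$$\mathbb E\sum_A\mu(A)z_A\le\frac\varepsilon{1-\varepsilon}+o(1).$$

The function equal to $z/4$ on $[0,1]$ and to $z^2/(1+z)^2$ on $[1,\infty)$ is increasing and concave. It dominates $z^2/(1+z)^2$, and its value at $\varepsilon/(1-\varepsilon)$ is $\gamma(\varepsilon)$. Jensen's inequality gives

$$\mathbb E\sum_{A\text{ good}}\mu(A)t_A^2\le\gamma(\varepsilon)+o(1).$$

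Minkowski's inequality and (A.3) finish the proof. All the bounds are uniform in $h$ and in the design. □

**Proof of Lemma 3.5:** Fix $\eta\in(0,1/2)$ and put $r=(1+\eta)w_n$. Form $2k$ disjoint groups of $l=\lfloor m/(2k)\rfloor=n^{1-o(1)}$ reference curves. In each group, the balls of radius $r$ around the retained curves miss a set whose measure is at most the covering deficiency plus the discarded proportion. If $H_n(x)>r$, then at least $k$ groups miss $x$. By Lemma 5.4(b,c),

$$\mathbb E\,\mu\{H_n>r\}\le4n^{-c}+\frac{\delta_nn}{kl},$$

which is negligible. Apply (5.1) and Lemma 5.1, and let $\eta\downarrow0$. □

**Proof of Lemma 3.6:** We construct foreign curves that are slightly closer to a typical curve than the reference curves are.

Fix a small $\eta$ and use the notation of Lemma 5.4. Let $\mathsf T$ be the diagonal operator with entries $\rho_j=\rho_j(\theta')$. Under $\pi_{\theta'}$,

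$$\mathbb E\|x-\mathsf Tz\|^2=\sum_j\lambda_j(1-\rho_j^2)=\frac1{\theta'}\Big(2V(\theta')-\sum_jv_j(1-\rho_j)\Big).$$

The indices with $\theta'\lambda_j\le1$ show that the last sum is at least $2c_2V(\theta')$, with $c_2>0$ independent of $\eta$. The expectation is thus at most $(1-c_2)(1+\eta)w_n^2$, which is at most $(1-4\eta)^2w_n^2$ for small $\eta$.

By Markov's inequality, $\mathcal N=\{\|x-\mathsf Tz\|\le(1-3\eta)w_n\}$ has $\pi_{\theta'}$-measure bounded away from $0$. Lemma 5.4(b) then provides a deterministic set $Z_0$ of at most $\lceil n^{1-c}\rceil$ points such that $\mu\{d(\cdot,Z_0)\le(1-3\eta)w_n\}$ is bounded away from $0$.

Let $X\sim\mu$, and let $Z_0^\perp$ be the set of tails of $Z_0$. The variable $d(X^\perp,Z_0^\perp)$ is at most $d(X,Z_0)$ and has variance at most $\sigma^2=o(w_n^2)$. Its mean $\bar d$ is therefore at most $(1-2\eta)w_n$ for large $n$. Define $s\ge0$ by $s^2=(1-2\eta)^2w_n^2-\bar d^{\,2}$.

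Let $Z_1$ consist of all curves whose head is the center of a cube of $\mathcal A_n$ and whose tail is in $Z_0^\perp$. Then $d(X,Z_1)=\bar d+o_{\mathbb P}(w_n)$. Since $Z_1$ is finite, $d(x,Z_1+se_j)^2\to d(x,Z_1)^2+s^2$ as $j\to\infty$, for every $x$. For $j=j_n$ large enough, the set $Z=Z_1+se_j$ therefore satisfies

$$d(X,Z)=(1-2\eta+o_{\mathbb P}(1))\,w_n,\qquad k|Z|\le n^{1-c+o(1)}\le n-m.$$

Discard the reference curves outside $G$, and fill the sample with points of $Z$, using each at least $k$ times. This design is screened. By Lemma 5.4(a), with probability tending to one an independent $X$ is farther than $(1-\eta)w_n$ from every retained reference curve. Its $k$ nearest curves then lie in $Z$ with probability tending to one.

Take $a(x)=(1-\eta)L\min\{d(x,Z),w_n\}^\alpha$ in Lemma 5.2. On the preceding event $\bar h_p=h_0$, while $a(X)=(1-\eta)L(1-2\eta+o_{\mathbb P}(1))^\alpha w_n^\alpha$. By Lemmas 5.1 and 5.2, the risk is at least

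$$(1-o(1))(1-\eta)^2(1-2\eta)^{2\alpha}\,\tau L^2w_n^{2\alpha}.$$

Let $\eta\downarrow0$. □

**Proof of Lemma 3.7:** On each cell use (2.1) with $g_n=\delta_n$ and uniform weights on $I_A$. The event $n_A<n\mu(A)/2$ has negligible probability. Outside it, the bound of Lemma 5.1 is negligible. Given $I_A$, the curves in $A$ have law $\mu_A$, and

$$|\bar h_p(y)-h_A|\le e^{M\tau}n_A^{-1}\sum_{i\in I_A}|h^{X_i}(y)-h_A|.$$

Lemma 5.5 bounds the mean squares of this quantity and of $h^x(y)-h_A$ by $C\sigma^{2\alpha}$. □
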